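# Covariance-Adaptive Best Arm Identification with Bounded Rewards: Near-Optimal Query Complexity at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best arm identification when $K$ bounded rewards are dependent and several arms can be queried in one round. Saad, Blanchard and Verzelen bounded the number of queries by a sum of pairwise comparison costs. We give a polynomial-time algorithm whose bound can be smaller by a factor of order $K$, up to logarithms. The new bound depends on the gaps and on the Kolmogorov widths of the normalized reward differences. Given these quantities, it is minimax optimal up to logarithmic factors at every confidence level $\delta\le 1/100$. It has a term linear in $\log(1/\delta)$, for which we prove a lower bound for arbitrary covariance matrices, and a term that pays for learning the dependence. The second term can exceed the first by a factor of order $(K/\log(1/\delta))^{1/3}$, and no more. We also show that the factor $K$ in the known bound for comparisons with convex combinations of arms can be replaced by a polylogarithm.

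## 1 Introduction and setting

In best arm identification (BAI), a learner samples $K\ge2$ arms in order to find the one with the largest mean. We work in the protocol of Saad, Blanchard and Verzelen [1], in which arms can be observed jointly.

The model is a distribution $\nu$ of a vector $X=(X_1,\dots,X_K)$, with unknown mean $\mu$ and unknown covariance $\Sigma$. In round $t$, the learner uses its past observations to choose a nonempty set $C_t\subseteq[K]$. It then observes the coordinates in $C_t$ of a fresh draw of $X$. When it stops, it outputs an arm $\psi$. Its cost is the number of queries $N=\sum_t|C_t|$.

**Assumption 1.** The draws are i.i.d., $\nu$ is supported in $[0,1]^K$, and the best arm $i^*$ is unique.

An algorithm is *$\delta$-sound* if, under every such $\nu$, it outputs a wrong arm with probability at most $\delta$. Throughout, $\delta\le1/100$, and $c$ denotes positive numerical constants. We write
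$$
\Delta_i=\mu_{i^*}-\mu_i,\qquad \Delta_{\min}=\min_{i\ne i^*}\Delta_i,\qquad L=\log\frac1\delta,\qquad \ell=\log\frac{4K}{\Delta_{\min}},\qquad H_1=\sum_{i\ne i^*}\frac1{\Delta_i}.
$$

## 2 Motivation and main contributions

Define
$$
\Lambda_i=\min_{j:\,\mu_j>\mu_i}\Big\{\frac{\operatorname{Var}(X_j-X_i)}{(\mu_j-\mu_i)^2}+\frac1{\mu_j-\mu_i}\Big\},\qquad H_{\rm pair}=\sum_{i\ne i^*}\Lambda_i,\qquad \Lambda=\max_{i\neq i^*}\Lambda_i .
$$
By [1, Theorem 4.1], with probability at least $1-\delta$ the algorithm Pairwise-BAI returns $i^*$ with
$$
N\le c\,H_{\rm pair}\log(K\Lambda/\delta).\tag{1}
$$
Pairwise comparisons can miss a very strong dependence.

**Example 1.** Let $X_i=\frac12+a_i\zeta-a_i^2/K$, where $\zeta$ is a uniform sign, $a_1=0$ and $a_2,\dots,a_K\in[\frac18,\frac14]$. Each $\Lambda_i$ is at least $4K^2$, so (1) is at least of order $K^3L$. However, all the noise comes from $\zeta$. It suffices to sample two arms for a long time and use them as control variates for the others. Our algorithm makes $K^2L$ queries here, up to powers of $\log K$.

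To measure how much noise remains after removing $k$ common factors, set
$$
U_i=\frac{X_{i^*}-X_i}{\Delta_i}-1,\qquad \tau_k=\min_{\dim F\le k}\ \max_{i\ne i^*}\ \operatorname{dist}^2(U_i,F),\qquad T=\max_{k\ge0}\,(k+1)\tau_k ,
$$
where $F$ ranges over linear subspaces of $L^2(\nu)$. The $\tau_k$ are squared Kolmogorov widths. One may take $F$ inside the span of the $U_i$, so they depend only on $(\mu,\Sigma)$, and $\tau_{K-1}=0$. Our complexity measure is
$$
H(x)=(T+H_1)\,x+\sum_{i\ne i^*}g(\Delta_i,x),\qquad g(\Delta,x)=\min_{k\ge0}\Big\{(\tau_k\wedge\Delta^{-2})\,x+\frac{\sqrt{kx}}{\Delta}\Big\}.\tag{2}
$$
The term $Tx$ pays for averaging the common factors and is shared by all arms. In $g$, each arm pays for its residual variance and for learning $k$ coefficients.

We also consider comparisons with convex combinations. With $w$ ranging over probability vectors, let
$$
\Xi_i=\min_{w:\,\langle w,\mu\rangle>\mu_i}\Big\{\frac{\operatorname{Var}(\langle w,X\rangle-X_i)}{(\langle w,\mu\rangle-\mu_i)^2}+\frac1{\langle w,\mu\rangle-\mu_i}\Big\},\qquad H_{\rm conv}=\sum_{i\ne i^*}\Xi_i .
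$$
The following comparisons are proved in Appendix C.

**Proposition 2.1.**

(a) $T+H_1\le 2H_{\rm conv}\le 2H_{\rm pair}\le 2K(T+H_1)$.

(b) $H(x)\le (T+H_1)x+2T^{1/3}\sum_{i\ne i^*}(x/\Delta_i)^{2/3}\le\big(1+2(K/x)^{1/3}\big)(T+H_1)x$.

(c) For fixed $\mu$, each $\tau_k$ is nondecreasing in $\Sigma$ for the positive semidefinite order.

Up to powers of $\ell$, our contributions are as follows.

- $H(L)$ queries suffice, with no prior knowledge of $\nu$ (Theorem 4.1).
- $H_{\rm conv}L$ queries also suffice (Theorem 5.1). The previous bound was $KH_{\rm conv}L$.
- For every covariance $\Sigma$ and all means in $[\frac14,\frac34]$, $(T+H_1)L$ queries are necessary over the distributions with these means and covariance at most $\Sigma$ (Theorem 6.1).
- $H(L)$ queries are necessary over the distributions whose gaps and widths are no worse than those of $\nu$ (Theorem 6.2). The cube root in Proposition 2.1(b) is unavoidable (Corollary 6.3).

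These results address the two questions in the conclusion of [1], on lower bounds for arbitrary covariance matrices and on comparisons with sparse combinations of arms.

## 3 Related work

**Best arm identification.** We use the standard tools of elimination [2] and change of measure [3]. To our knowledge, (1) is the best published guarantee for bounded rewards in this protocol. The lower bounds of [1] constrain only the variances $\operatorname{Var}(X_i-X_{i^*})$, which is why they leave room for improvement. Lemma C.3 below is a form of the substitution argument that [1] uses for convex combinations.

**Dependence in bandit models.** Gupta et al. [4] assume known bounds on conditional mean rewards. Verma and Hanawal [5] and Ma et al. [6] use control variates that accompany each reward and have known means. Our control variates are other arms, so they must be selected and paid for, and their means are unknown. Tolochinsky et al. [7] use low-rank predictions to speed up the identification of the best model on a benchmark.

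**Variance reduction.** Our estimator is a multilevel Monte Carlo estimator [8, 9]. Schaden and Ullmann [10] optimize the sampling of subsets of models when the covariance is known. Greedy selection of control variates is due to Boyaval and Lelièvre [11]. Reduced bases are combined with multilevel estimation in [12], and the effect of sampling on the greedy selection is studied in [13]. Comparing greedy residuals with widths through a determinant is an idea from [14]. We add a finite-sample analysis that assumes only boundedness and is sharp enough to match a lower bound for all algorithms.

## 4 Algorithm and main theorem for bounded variables

The algorithm runs in phases $r=1,2,\dots$, with parameters
$$
\varepsilon_r=2^{-r},\qquad x_r=\log\frac{8K}{\delta\varepsilon_r},\qquad b_r=\log\frac{6K^2}{\varepsilon_r^2},
$$
and an accuracy $\eta_r\le\varepsilon_r/4$. We drop the index $r$ within a phase. Given the set $A$ of candidate arms and a reference arm $a\in A$, the phase estimates the means of $Y_i=X_i-X_a$ for $i\in A$.

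A *chain* consists of levels $j=0,\dots,J$. Level $j$ has a set of arms $Q_j$, a number $\rho_j\geq0$, and predictors $f_{i,j}\in[-1,1]$, $i\in A$, which are functions of the rewards in $Q_j$. We require $Q_0=\emptyset$ and $f_{i,0}=0$ at the first level, and $Q_J=A$, $f_{i,J}=Y_i$ and $\rho_J=0$ at the last. The chain is *valid* if $\mathbb E(Y_i-f_{i,j})^2\le\rho_j$ for all $i,j$.

To *run* a chain, query $Q_{j-1}\cup Q_j$ for
$$
n_j=\Big\lceil \frac{8Jx(\rho_{j-1}+\rho_j)}{\eta^2}+\frac{6x}{\eta}\Big\rceil\tag{3}
$$
fresh rounds, for each $j=1,\dots,J$. Let $\hat\theta_i$ be the sum over $j$ of the empirical means of $f_{i,j}-f_{i,j-1}$. The *price* of the chain is $\sum_jn_j|Q_{j-1}\cup Q_j|$, and is known before the chain is run.

> **Algorithm 1 (Multilevel-BAI).** Set $A_1=[K]$. For $r=1,2,\dots$, while $|A_r|>1$:
> 1. Pick $a\in A_r$, build a chain, and run it.
> 2. Set $\hat\Delta_{i,r}=\max_{j\in A_r}\hat\theta_j-\hat\theta_i$ and $A_{r+1}=\{i\in A_r:\hat\Delta_{i,r}\le\varepsilon_r\}$.
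>
> Return the remaining arm.

In this section $\eta_r=\varepsilon_r/4$, and the chain is built as follows. Here $m=|A|$, and clip is the projection onto $[-1,1]$.

> **Greedy construction.** For trials $t=1,2,\dots$:
> 1. Query $A$ for $n=2^t\lceil x/\varepsilon\rceil$ fresh rounds, with empirical mean $\hat{\mathbb E}$. For $S\subset A$ and $i\in A\setminus S$, let
> $$d(i|S)=\min_{\beta\in\mathbb R^S}\big\{\hat{\mathbb E}(Y_i-\langle\beta,Y_S\rangle)^2+\varepsilon|\beta|^2\big\}.$$
> 2. Set $S_0=\emptyset$. For $0\le s<m$, let $d_s=\max_{i\in A\setminus S_s}d(i|S_s)$, and obtain $S_{s+1}$ by adding a maximizer to $S_s$.
> 3. The level of size $s$ uses the arms $S_s\cup\{a\}$, or no arm if $s=0$. Its predictor is $Y_i$ for $i\in S_s$, and $\operatorname{clip}\langle\beta,Y_{S_s}\rangle$ with the minimizing $\beta$ otherwise. Its number is $\rho^{(s)}=8d_s+74(\varepsilon+sb/n)$.
> 4. For each cut-off $s\in\{0,1,2,4,8,\dots\}$ with $s<m$, form the chain of the levels of sizes $0,1,2,4,\dots,s$, followed by the last level. If the cheapest of these chains has price at most $mn$, return it.

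The running time is polynomial in $K$ and the number of queries.

**Theorem 4.1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 with the greedy construction returns $i^*$ and*
$$
N\le c\,\ell^4\,H(L+\ell).
$$

**Summary of the proof.** The product of the first $s$ greedy residuals is bounded by the determinant of a regularized empirical Gram matrix. Concavity of $\log\det$ reduces its control to a scalar deviation bound. Up to logarithms, this gives $\rho^{(s)}\lesssim\varepsilon^2\tau_{\lfloor s/b\rfloor}+\varepsilon+s/n$. The widths then contribute about $Tx$ to the price of each intermediate level. Balancing the price of the last level against the cost $mn$ of the trial produces $g$.

**Remark 1.** For every $k$, definition (2) gives
$$
H(x)\le(k\tau_0+2K\tau_k+H_1)\,x+H_1\sqrt{kx}.
$$
Thus, if $k$ factors explain most of the noise, the full variance $\tau_0$ is paid only $k$ times. Example 1 has $\tau_1=0$ and $\tau_0,H_1\le64K^2$, so $H(x)\le192K^2x$. By Proposition 2.1(a), the resulting gain of order $K$ over $H_{\rm pair}x$ is the largest possible.

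## 5 Algorithm and main theorem for convex combinations

Theorem B.1 of [1] has order $KH_{\rm conv}L$. Since $H_{\rm pair}\le2KH_{\rm conv}$, its factor $K$ cancels any gain over (1). We remove this factor by using convex combinations as predictors. Arms eliminated long ago may be needed in these predictors, so we maintain sets $G_h$, $h\ge1$, of helper arms. Each is initialized to $\{1\}$ and only grows.

Set $\eta_r=\varepsilon_r/(32(r+1))$. A preliminary phase $r=0$ runs the chain with $J=1$ and $\rho_0=1$ on all arms. It computes $\hat\Delta_{i,0}$ and eliminates nothing. Below, $\mathcal S(G)$ is the set of probability vectors supported in $G$, and $c_0$ is the numerical constant of Lemma B.3.

> **Convex construction in phase $r\geq1$.**
> 1. Query $A\cup G_r\cup\dots\cup G_{2r+1}$ for $n=\lceil c_0(x+b^4)/\varepsilon\rceil$ fresh rounds, with empirical $L^2$ norm $\|\cdot\|_n$.
> 2. For each $h\in\{r,\dots,2r+1\}$, add to $G_h$ a smallest subset of $A$ such that every $i\in A$ has some $w^{i,h}\in\mathcal S(G_h)$ with
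> $$\|X_i-\langle w^{i,h},X\rangle\|_n\le2^{h/2}\big(r(\hat\Delta_{i,r-1}+2\eta_{r-1})+\varepsilon/8\big).$$
> Adding all of $A$ is always feasible.
> 3. The level attached to $h$ has arms $G_h$, predictors $\langle w^{i,h}-w^{a,h},X\rangle$, and number $49r^22^h\varepsilon^2$. The first level has $\rho_0=(\max_{i\in A}\|Y_i\|_n+\sqrt\varepsilon/8)^2$.
> 4. For $h_0\in\{r,\dots,2r+1\}$, form the chain whose intermediate levels are attached to $h_0,h_0-1,\dots,r$. Return the cheapest one.

**Theorem 5.1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 with the convex construction returns $i^*$ and*
$$
N\le c\,\ell^8\,H_{\rm conv}\,(L+\ell).
$$

The bound does not depend on the number of arms in the combinations, so it covers all sparsity levels at once.

**Example 2.** Let $\Delta=1/(8k)$ and $X_{i^*}=\frac12$. Take $k$ arms $X_j=\frac12-\Delta+\zeta_j/4$ with independent uniform signs, and one arm $(X_j+X_{j'})/2-\Delta$ for each pair $j<j'$. Then $K\asymp k^2$ and $H_{\rm conv}\lesssim K^{3/2}$, while $H_{\rm pair}\asymp K^2$.

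**Corollary 5.2.** *There is a single algorithm which, with probability at least $1-\delta$, returns $i^*$ with*
$$
N\le c\,\min\big\{H_{\rm pair}\log(K\Lambda/\delta),\ \ \ell^4H(L+\ell),\ \ \ell^8H_{\rm conv}\,(L+\ell)\big\}.
$$

This guarantee is never worse than (1) by more than a numerical factor, and it is polynomially better in Examples 1 and 2.

## 6 Lower bounds

We bound the median $\operatorname{med}(N)=\inf\{B:\mathbb P(N\le B)\ge\frac12\}$ from below. This also bounds $2\,\mathbb E N$, and any guarantee that holds with probability $1-\delta$. In both theorems, $\nu$ is any distribution satisfying Assumption 1 with means in $[\frac14,\frac34]$, and the complexities are those of $\nu$.

**Theorem 6.1.** *There is a distribution on $[0,1]^K$, with mean $\mu$ and covariance $\preceq\Sigma$, under which every $\delta$-sound algorithm satisfies*
$$
\operatorname{med}(N)\ge c\,(T/\ell+H_1)\,L .
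$$

By Proposition 2.1, Theorem 4.1 matches this bound over that class, up to powers of $\ell$, as soon as $L\ge K$.

For general $\delta$, let $\mathcal C(\nu)$ be the set of distributions $\nu'$ on $[0,1]^K$ with best arm $i^*$, gaps $\Delta_i'\ge\Delta_i$ for all $i$, and widths $\tau_k'\le\tau_k$ for all $k$.

**Theorem 6.2.** *Every $\delta$-sound algorithm satisfies*
$$
\sup_{\nu'\in\mathcal C(\nu)}\operatorname{med}_{\nu'}(N)\ge c\,\ell^{-3/2}H(L).
$$

Theorem 4.1 gives $N\le c\,\ell^5H(L)$ throughout $\mathcal C(\nu)$. Hence $H(L)$ is the minimax complexity of each such class, up to logarithmic factors that do not depend on $\delta$.

**Corollary 6.3.** *Let $L\le K-1$. For every $\delta$-sound algorithm there is a distribution satisfying Assumption 1 such that, with its own $T$ and $H_1$,*
$$
\operatorname{med}(N)\ge \frac{c}{\log^{3/2}K}\Big(\frac KL\Big)^{1/3}(T+H_1)\,L .
$$

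## 7 Conclusion and future directions

For bounded rewards, the gaps and the widths determine the minimax query complexity up to powers of $\log(K/\Delta_{\min})$. We have not optimized these powers. The convex construction searches over subsets, and we do not know whether its guarantee can be attained in polynomial time. Finally, our lower bounds are worst-case over classes defined by two moments. A particular distribution may be easier because of nonlinear dependence between its arms.

# Supplementary material

## A Notation

- $\|\cdot\|$ is the $L^2(\nu)$ norm, $|\cdot|$ is the Euclidean norm, and $\Delta_{i^*}=0$.
- A phase is *accurate* if $|\hat\theta_i-\mathbb EY_i|\le\eta$ for all $i\in A$.
- Probabilities for a batch of fresh rounds are conditional on everything observed before that batch.
- In trial $t$ of the greedy construction, $y=x+t$. Since $n\ge2^tx/\varepsilon$ and $b\le2x$, we have $y/n\le\varepsilon$ and $b/n\le\varepsilon$.

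## B Concentration lemmas

For $n$ independent copies of $Z\in[0,D]$, each of the following Chernoff–Bernstein bounds holds with probability at least $1-e^{-z}$:
$$
\mathbb EZ\le2\hat{\mathbb E}Z+\frac{8Dz}n,\qquad \hat{\mathbb E}Z\le2\mathbb EZ+\frac{Dz}n,\qquad \sqrt{\hat{\mathbb E}Z}\le\sqrt{\mathbb EZ}+\sqrt{\frac{Dz}n}.\tag{4}
$$

**Lemma B.1.** *A phase that runs a valid chain is accurate with probability at least $1-2Ke^{-x}$.*

*Proof.* By telescoping, $\hat\theta_i$ is unbiased. Validity gives $\|f_{i,j}-f_{i,j-1}\|^2\le2(\rho_{j-1}+\rho_j)$. By (3), $\hat\theta_i-\mathbb EY_i$ is a sum of independent centered terms with total variance at most $\eta^2/(4x)$. Each term is bounded by $4/n_j\le2\eta/(3x)$. Bernstein's inequality bounds the probability of an error larger than $\eta$ by $2\exp(-x/(\frac12+\frac49))\le2e^{-x}$. Take a union bound over $i$. ∎

**Lemma B.2.** *All chains of trial $t$ of the greedy construction are valid with probability at least $1-2Ke^{-y}$.*

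*Proof.* Comparison with $\beta=0$ shows that every minimizer has $|\beta|\le\varepsilon^{-1/2}\le1/\varepsilon$. For $|S|=s$, consider the grid of mesh $\varepsilon/K$ in $[-1/\varepsilon,1/\varepsilon]^S$. There are at most $K(3K^2/\varepsilon^2)^s=K2^{-s}e^{sb}$ triples $(i,S,\beta')$ with $|S|=s$ and $\beta'$ in the grid.

For each triple, apply the first bound of (4) to $(Y_i-\operatorname{clip}\langle\beta',Y_S\rangle)^2\in[0,4]$, with $z=sb+y$. The total failure probability over $s\geq0$ is at most $2Ke^{-y}$.

A fitted predictor $f$ of size $s$ is uniformly within $\varepsilon$ of a grid predictor $f'$. Clipping can only reduce the error, so $\hat{\mathbb E}(Y_i-f)^2\le d_s$. Therefore
$$
\|Y_i-f\|^2\le2\varepsilon^2+4\hat{\mathbb E}(Y_i-f')^2+\frac{64z}n\le8d_s+10\varepsilon^2+\frac{64z}n\le\rho^{(s)}.\qquad∎
$$

**Lemma B.3.** *There is a numerical constant $c_0$ such that, if $n\ge c_0(x+b^4)/\varepsilon$, then with probability at least $1-e^{-x}$,*
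$$
\|\langle u,X\rangle\|\le\|\langle u,X\rangle\|_n+\sqrt\varepsilon/8
$$
*for all $u$ supported on the queried arms with $|u|_1\le2$.*

*Proof.* We use [15, Theorem 1]. Consider a nonnegative loss that is $\kappa$-smooth in the prediction and bounded by $D$ on a class with worst-case Rademacher complexity $\mathcal R_n$. The theorem states that, with probability at least $1-e^{-x}$, the risk $R$ and empirical risk $\hat R$ of every member of the class satisfy
$$
R\le\hat R+c\big(\alpha\sqrt{\hat R}+\alpha^2\big),\qquad \alpha^2=\kappa\,\mathcal R_n^2\log^3n+Dx/n .
$$
It follows that $\sqrt R\le\sqrt{\hat R}+c\alpha$. For the loss $\langle u,X\rangle^2$ we have $\kappa=2$, $D=4$ and $\mathcal R_n^2\le8\log(2K)/n\le 8b/n$. The function $\log^3(n)/n$ decreases for $n\ge21$, and $\log(c_0b^4/\varepsilon)\le(5+\log c_0)b$. Hence $\alpha^2\le c\,\varepsilon(5+\log c_0)^3/c_0$, which suffices for $c_0$ large. ∎

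## C Key lemmas

**Lemma C.1.** *Suppose that phase $r\ge1$ is executed and all earlier phases were accurate. Then $i^*\in A_r$, and $\Delta_i\le3\varepsilon_r$ for all $i\in A_r$. Consequently $r\le2\ell$, $b_r\le3\ell$ and $x_r\le L+2\ell$. If phase $r$ is also accurate, then $|\hat\Delta_{i,r}-\Delta_i|\le2\eta_r$ on $A_r$, and the arms it eliminates have $\Delta_i>\varepsilon_r/2$.*

*Proof.* The first claim holds for $r=1$. If it holds for $r$ and phase $r$ is accurate, then $|\hat\Delta_{i,r}-\Delta_i|\le2\eta_r\le\varepsilon_r/2$. So $i^*$ survives, survivors have $\Delta_i\le3\varepsilon_{r+1}$, and eliminated arms have $\Delta_i>\varepsilon_r/2$. The bounds on $r,b_r,x_r$ follow from $\Delta_{\min}\le3\varepsilon_r$. ∎

**Lemma C.2.** *Suppose that $\Delta_i\le3\varepsilon$ on $A$, and let*
$$
\lambda_s=72\big(\varepsilon^2\tau_{\lfloor s/b\rfloor}\wedge1\big)+18\varepsilon+sb/n .
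$$
*In trial $t$, with probability at least $1-e^{-y}$, we have $\rho^{(s)}\le c\lambda_s$ for all $0\le s<m$.*

*Proof.* Fix $1\le s<m$, and put $k=\lfloor s/b\rfloor$ and $\lambda=\lambda_s$. Let $F$ attain $\tau_k$. With $U_{i^*}=0$, we have
$$
Y_i=(\mu_i-\mu_a)+\Delta_aU_a-\Delta_iU_i .
$$
Hence $\operatorname{dist}^2(Y_i,F)\le(3\varepsilon+6\varepsilon\sqrt{\tau_k})^2\wedge1\le\lambda$.

Fix $S\subset A$ of size $s$. Let $M=\mathbb EY_SY_S^\top$ and $\hat M=\hat{\mathbb E}Y_SY_S^\top$. Projecting on $F$ and $F^\perp$ gives $M=M'+M''$, with both terms positive semidefinite. The matrix $M'$ has rank at most $k$ and trace at most $s$, and $\operatorname{tr}M''\le s\lambda$. By concavity of $\log\det$,
$$
\log\det(I+M/\lambda)\le k\log(1+s/\lambda)+\operatorname{tr}M''/\lambda\le kb+s\le2s .
$$

The variable $Z=Y_S^\top(\lambda I+M)^{-1}Y_S$ lies in $[0,s/\lambda]$ and has mean at most $s$. The second bound of (4), with $z=sb+y\le n\lambda$, gives $\hat{\mathbb E}Z\le3s$. This holds for all $s$ and $S$ except with probability $\sum_{s\ge1}K^se^{-sb-y}\le e^{-y}$. On that event, concavity gives
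$$
\log\det(\lambda I+\hat M)\le\log\det(\lambda I+M)+\hat{\mathbb E}Z-\mathbb EZ\le s\log\lambda+5s .
$$

Now take $S=S_s$. The successive Schur complements of $\varepsilon I+\hat M$, in greedy order, are $\varepsilon+d_0,\dots,\varepsilon+d_{s-1}$. The sequence $(d_u)$ is nonincreasing and $\varepsilon\le\lambda$, so
$$
d_{s-1}^{\,s}\le\det(\varepsilon I+\hat M)\le(e^5\lambda)^s .
$$
Thus $d_s\le d_{s-1}\le e^5\lambda_s$. The case $s=1$ also gives $d_0\le e^5\lambda_1\le2e^5\lambda_0$. ∎

**Lemma C.3.** *For $u>0$, let $R(u)=\{i^*\}\cup\{j\neq i^*:\Xi_j>u\}$. Every arm $i$ has some $w\in\mathcal S(R(u))$ with*
$$
\|X_i-\langle w,X\rangle\|\le\sqrt u\,(\langle w,\mu\rangle-\mu_i)=\sqrt u\,\Big(\Delta_i-\sum_jw_j\Delta_j\Big).\tag{5}
$$

*Proof.* The probability vectors satisfying (5) form a compact set, which contains the unit vector $e_i$. Let $w$ maximize $\langle w,\mu\rangle$ on this set, and suppose that $w_j>0$ for some $j\notin R(u)$.

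Let $w'$ attain $\Xi_j$, and put $D=\langle w',\mu\rangle-\mu_j\in(0,1]$. Then
$$
\|X_j-\langle w',X\rangle\|^2=\operatorname{Var}(X_j-\langle w',X\rangle)+D^2\le\Xi_jD^2\le uD^2 .
$$
By the triangle inequality, $w+w_j(w'-e_j)$ also satisfies (5). Its mean is larger by $w_jD>0$, a contradiction. ∎

**Proof of Proposition 2.1.** (a) For $u=H_{\rm conv}/(k+1)$, the set $R(u)$ contains at most $k$ suboptimal arms. Centering (5) and dividing by $\Delta_i$ shows that each $U_i$ is within $\sqrt u$ of the span of the corresponding $U_j$. Hence $T\le H_{\rm conv}$. The rest follows from $1/\Delta_i\le\Xi_i\le\Lambda_i\le\tau_0+1/\Delta_i$.

(b) In $g$, use $\tau_k\le T/(k+1)$ with $k=\lfloor(T\Delta\sqrt x)^{2/3}\rfloor$. Then apply Hölder's inequality, $\sum_{i\neq i^*}\Delta_i^{-2/3}\le K^{1/3}H_1^{2/3}$.

(c) If $\Sigma'\preceq\Sigma$, then $\sum\alpha_iU_i\mapsto\sum\alpha_iU_i'$ is a well-defined linear contraction. Apply it to an optimal subspace. ∎

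## D Proof of Theorem 4.1

In phase $r$, the failure probabilities of Lemmas B.1, B.2 and C.2 add up to at most
$$
2Ke^{-x}+\sum_{t\ge1}(2K+1)e^{-x-t}\le4Ke^{-x}=\delta\varepsilon_r/2 .
$$
So, with probability at least $1-\delta$, none of them ever fails. We work on this event and bound the cost of one phase.

Consider the chain with cut-off $s$. It has $J\le c\ell$ levels, and its sets are nested and grow geometrically. By (3) and Lemma C.2, its price is at most
$$
\frac{c\ell x}{\varepsilon^2}\Big(\sum_{u\in\{0,1,2,4,\dots,s\}}(u+1)\lambda_u+m\lambda_s\Big)+\frac{cmx}\varepsilon .
$$
Since $(u+1)\tau_{\lfloor u/b\rfloor}\le2bT$, the sum over $u$ is at most $c(\ell^2\varepsilon^2T+m\varepsilon+msb/n)$.

Let $k$ attain $g=g(\varepsilon,x)$. If $k=0$, take $s=0$. Otherwise, let $s$ be the smallest power of two that is at least $\min(kb,m/2)$. Then $s<m$ and $s\le2kb$, and one of two cases occurs:

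- $s\ge kb$, so that $\tau_{\lfloor s/b\rfloor}\le\tau_k$;
- $s\ge m/2$, so that $m\tau_{\lfloor s/b\rfloor}\le4bT$.

We have $(\tau_k\wedge\varepsilon^{-2})x\le g$ and $kx/\varepsilon^2\le g^2$. In both cases the price is therefore at most
$$
c\Big(\ell^3Tx+m\ell\Big(g+\frac x\varepsilon\Big)+\frac{m\ell^3g^2}{n}\Big).
$$
This is at most $mn$ once $n\ge c\big(\ell^3Tx/m+\ell^{3/2}(g+x/\varepsilon)\big)$, so the construction stops. The trials and the returned chain together cost at most $3mn$, where $n$ is the length of the last trial. Since $n$ doubles at each trial, the phase costs at most
$$
c\,\ell^3\big(Tx+m\,(g(\varepsilon,x)+x/\varepsilon)\big).
$$
At least $m/2$ arms of $A$ are suboptimal. Each has $\Delta_i\le3\varepsilon$, and hence $g(\varepsilon,x)+x/\varepsilon\le9(g(\Delta_i,x)+x/\Delta_i)$. So the phase costs at most $c\ell^3H(x)\le c\ell^3H(L+\ell)$. By Lemma C.1, there are at most $2\ell$ phases and the output is $i^*$. ∎

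## E Proofs of Theorem 5.1 and Corollary 5.2

Write $\mathsf H=H_{\rm conv}$. We prove by induction that, at the start of phase $r$,
$$
\min_{w\in\mathcal S(G_h)}\|X_j-\langle w,X\rangle\|\le r\,2^{h/2}\Delta_j\qquad\text{for all }j\notin A_r\text{ and }h\ge r.\tag{6}
$$
This is vacuous for $r=1$. Assume (6) for $r$, and assume that all earlier phases, including phase $0$, were accurate.

**Comparison vectors.** For $i\in A$ and $r\le h\le2r+1$, take $w$ from Lemma C.3 with $u=2^h$. Replace each eliminated arm in its support by its approximation from (6). This gives a vector $\bar w^{i,h}\in\mathcal S\big(G_h\cup(R(2^h)\cap A)\big)$ with
$$
\|X_i-\langle\bar w^{i,h},X\rangle\|\le2^{h/2}\Big(\Delta_i-\sum_jw_j\Delta_j\Big)+r2^{h/2}\sum_jw_j\Delta_j\le r2^{h/2}\Delta_i .\tag{7}
$$
These vectors are fixed before the phase begins.

Apply the third bound of (4), with $z=x+2r$, to the squares of the variables $X_i-\langle\bar w^{i,h},X\rangle$ and $Y_i$. There are at most $K(r+3)$ of them. For $c_0$ large, each satisfies $\|\cdot\|_n\le\|\cdot\|+\sqrt\varepsilon/8$. These bounds and Lemma B.3 all hold except with probability $2Ke^{-x}$, and we work on that event. We shall use
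$$
\sqrt\varepsilon\le2^{h/2}\varepsilon,\qquad r\Delta_i\le r(\hat\Delta_{i,r-1}+2\eta_{r-1})\le r\Delta_i+\varepsilon/4 .
$$

**Size of the helper sets.** By (7), adding $R(2^h)\cap A$ is feasible in step 2. So each phase adds at most $1+2^{-h}\mathsf H$ arms to $G_h$. After step 2 of phase $r$,
$$
|G_h|\le2r(1+2^{-h}\mathsf H).\tag{8}
$$

**Validity and induction.** By Lemma B.3, the vectors chosen in step 2 satisfy
$$
\|X_i-\langle w^{i,h},X\rangle\|\le2^{h/2}(r\Delta_i+\varepsilon/2)\le\tfrac72\,r2^{h/2}\varepsilon .\tag{9}
$$
The same lemma gives $\|Y_i\|^2\le\rho_0$. Hence all the chains are valid, and the phase is accurate except with probability $2Ke^{-x}$.

An arm eliminated in this phase then has $\Delta_i>\varepsilon/2$. For $h\le2r+1$, the first inequality in (9) gives (6) with $r+1$ in place of $r$. For $h\ge2r+2$, it holds because $2^{h/2}\Delta_i\ge1$ and $G_h\ne\emptyset$. This completes the induction. The total failure probability, including phase $0$, is at most $\delta/4+\sum_{r\ge1}\delta\varepsilon_r/2\le\delta$.

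**Cost.** Phase $0$ costs at most $cKx_0\le c\mathsf Hx_0$. In phase $r\ge1$ we have $1\le|A|-1\le3\varepsilon H_1\le3\varepsilon\mathsf H$. By (8), step 1 queries at most $cr^2\varepsilon\mathsf H$ arms, so it costs at most $cr^2\mathsf H(x+b^4)$.

Lemma C.3 with $u=\mathsf H$ gives $\|X_i-X_{i^*}\|\le\sqrt{\mathsf H}\,\Delta_i$. Hence $\rho_0\le\min(c\varepsilon^2\mathsf H,2)$. Let $h_0$ be the smallest $h\in\{r,\dots,2r+1\}$ with $2^h\ge\mathsf H$, or $2r+1$ if there is none. Then $\rho_0\le c2^{h_0}\varepsilon^2$ and $2^{h_0}\le3\mathsf H$. By (8), $|G_h|\le8r2^{-h}\mathsf H$ for $r\le h\le h_0$.

Every link of the corresponding chain therefore satisfies
$$
|Q_{j-1}\cup Q_j|\,(\rho_{j-1}+\rho_j)\le cr^3\varepsilon^2\mathsf H,\qquad|Q_{j-1}\cup Q_j|\le cr\varepsilon\mathsf H .
$$
Since $J\le r+3$ and $\eta\ge\varepsilon/(64r)$, its price is at most $cr^7\mathsf Hx$. Summing over at most $2\ell$ phases and applying Lemma C.1 proves Theorem 5.1. ∎

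**Proof of Corollary 5.2.** Run Pairwise-BAI and both versions of Algorithm 1 on separate rounds, each with confidence parameter $\delta/3$. Always advance the one that has made the fewest queries, and return the first output. With probability at least $1-\delta$, all three guarantees hold. The total cost is then at most three times the smallest bound, plus $2K\le4H_1$. ∎

## F Proof of Theorem 6.1

**Change of measure.** Fix a $\delta$-sound algorithm and a finite $B$. Abort the algorithm before any round that would take it above $B$ queries, and let $\mathcal E=\{N\le B,\ \psi=i^*\}$.

If $i^*$ is not a best arm of $\nu'$, then $\mathbb P_{\nu'}(\mathcal E)\le\delta$. This remains true when $\nu'$ has several best arms. Indeed, the tie can be broken by mixing in a point mass of vanishing weight, and $\mathcal E$ depends on at most $B$ rounds.

For $\delta\le1/100$, the binary relative entropy satisfies
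$$
\operatorname{kl}(p,q)\ge L/3-0.87\ge L/8\qquad\text{whenever }p\ge1/3\text{ and }q\le2\delta.\tag{10}
$$
Suppose that $\nu^0$ has unique best arm $i^*$ and $\mathbb P_{\nu^0}(N\le B)\ge\frac12$. Let $n_Q$ be the expected number of rounds in which the aborted algorithm queries exactly $Q$ under $\nu^0$. For every $\nu'$ as above, the chain rule and data processing give
$$
\sum_Qn_Q|Q|\le B,\qquad\sum_Qn_Q\operatorname{KL}(\nu^0_Q,\nu'_Q)\ge L/8,\tag{11}
$$
where the subscript $Q$ denotes a marginal.

**The term $H_1$.** Suppose that $\nu^0$ has mean $\mu$, and fix $i\ne i^*$. Obtain $\nu'$ by replacing $X_i$ with $1$, independently of $X$, with probability $q=8\Delta_i/(1+8\Delta_i)$. Since $1-\mu_i\ge\frac14+\Delta_i$, arm $i$ now beats $i^*$.

The divergence in (11) is zero if $i\notin Q$, and at most $-\log(1-q)\le8\Delta_i$ otherwise. Hence $\sum_{Q\ni i}n_Q\ge L/(64\Delta_i)$. Summing over $i$ gives
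$$
B\ge H_1L/64.\tag{12}
$$

**The term $T$.** Let $\gamma=32\log(2K^2/\Delta_{\min}^2)\le64\ell$. Let $v_1,\dots,v_K\in\mathbb R^K$ have Gram matrix $\Sigma/\gamma$, and let $\Gamma_j=\langle v_j,Z\rangle$ for a standard Gaussian vector $Z$. Define $\nu^0$ as the law of
$$
\mu+\Gamma\,\mathbf 1\{|\Gamma|_\infty\le1/8\}.
$$
It is supported in $[\frac18,\frac78]^K$, has mean $\mu$, and has covariance $\preceq\Sigma$. Since $|v_j|^2\le1/(4\gamma)$,
$$
p:=\mathbb P(|\Gamma|_\infty>1/8)\le2Ke^{-\gamma/32}=\Delta_{\min}^2/K .
$$
As $T\le K/\Delta_{\min}^2$, we have $pT\le1$.

Let $B=\operatorname{med}_{\nu^0}(N)$, which we may assume finite. Write $T=(k+1)\tau_k$ with $k\le K-2$. If $\tau_k<256$, then $T\le256H_1$ and (12) suffices. Assume now that $\tau_k\ge256$.

Let $P_Q$ be the orthogonal projection on $\operatorname{span}(v_j:j\in Q)$, and let $M=\sum_Qn_QP_Q$. Then $\operatorname{tr}M\le B$. The vectors $u_i=(v_{i^*}-v_i)/\Delta_i$ have the same Gram matrix as the $U_i/\sqrt\gamma$. So for some $i$, the component $u$ of $u_i$ orthogonal to the $k$ leading eigenvectors of $M$ has $|u|^2\ge\tau_k/\gamma$.

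Put $z=-4u/|u|^2$ and $\omega_j=\langle v_j,z\rangle$. Then
$$
z^\top Mz\le\frac{B}{k+1}\cdot\frac{16\gamma}{\tau_k}=\frac{16\gamma B}T,\qquad|\omega_j|\le\frac2{\sqrt{\tau_k}}\le\frac18,\qquad\omega_i-\omega_{i^*}=4\Delta_i .
$$
Let $\nu^1$ be $\nu^0$ translated by $\omega$, and let $\nu'=(\nu^0+\nu^1)/2$. This law is supported in $[0,1]^K$, and under it arm $i$ beats $i^*$.

Write $\operatorname{He}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that $\operatorname{He}^2\le\min(2\operatorname{TV},\operatorname{KL})$. Bounding KL by the $\chi^2$ divergence gives
$$
\operatorname{KL}\Big(P,\frac{P+P'}2\Big)\le\int\frac{(dP-dP')^2}{2(dP+dP')}\le\operatorname{He}^2(P,P').
$$
The laws $\nu^0_Q$ and $\nu^1_Q$ are each within total variation $p$ of a Gaussian law. The divergence between these two Gaussian laws is at most $|P_Qz|^2/2$. The triangle inequality for $\operatorname{He}$ yields
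$$
\operatorname{KL}(\nu^0_Q,\nu'_Q)\le12p+\tfrac32|P_Qz|^2 .
$$
By (11), $L/8\le(12+24\gamma)B/T$. Together with (12), this proves the theorem. ∎

## G Proofs of Theorem 6.2 and Corollary 6.3

Let $B$ be the supremum in Theorem 6.2, assumed finite. Theorem 6.1 and Proposition 2.1(c) give $(T+H_1)L\le c\ell B$. We show that, for every set $I$ of $m$ suboptimal arms with gaps at most $\Delta$,
$$
m\,g(\Delta,L)\le c\sqrt\ell\,B.\tag{13}
$$
Apply (13) to the $m$ smallest gaps, divide by $m$, and sum over $m$. This gives $\sum_{i\neq i^*}g(\Delta_i,L)\le c\ell^{3/2}B$, and the theorem follows.

**Choice of parameters.** Let $k$ be the smallest nonnegative integer with $(\tau_k\wedge\Delta^{-2})L\le\sqrt{kL}/\Delta$. If $k=0$, then $g(\Delta,L)=0$. Otherwise, evaluating the minimum in (2) at $k-1$ and at $k$ gives
$$
g(\Delta,L)\le2\min\big\{(\tau_{k-1}\wedge\Delta^{-2})L,\ \sqrt{kL}/\Delta\big\}.
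$$
Put $L'=L+\log(8K)\le\ell L$ and
$$
\sigma^2=\min\big\{1,\ \Delta^2\tau_{k-1},\ \Delta\sqrt{k/L'}\big\}.
$$
Then $g(\Delta,L)\le2\sqrt\ell\,\sigma^2L/\Delta^2$, so it suffices to prove $B\ge c\,m\sigma^2L/\Delta^2$. If $\sigma^2<32\Delta$, this follows from (12). Assume now that $\sigma^2\ge32\Delta$, so that $\Delta\le1/32$.

**Building distributions in $\mathcal C(\nu)$.** Let $W$ take each value in $\{1,\dots,k\}$ with probability $\sigma^2/k$, and the value $0$ otherwise. For signs $\xi\in\{\pm1\}^{I\times[k]}$, with $\xi_{i,0}=0$, define $\nu_\xi$ by
$$
X_{i^*}=\tfrac12,\qquad X_i=\tfrac12-2\Delta+\tfrac14\xi_{i,W}\ \ (i\in I),\qquad X_j=0\ \text{ for all other arms}.
$$
Let $\bar\xi_i$ be the average of the $k$ signs in row $i$. The gap of arm $i\in I$ is $2\Delta-\sigma^2\bar\xi_i/4$.

Let $\mathbb P_0$ be the law of the experiment in which $\xi$ is drawn once with independent uniform signs, and the aborted algorithm is then run on $\nu_\xi$. We have $k\Delta^2/\sigma^4\ge L'$. By Hoeffding's inequality, with probability at least $1-2Ke^{-8L'}\ge3/4$, all rows satisfy $|\bar\xi_i|\le4\Delta/\sigma^2$. In that case $\nu_\xi\in\mathcal C(\nu)$, for the following reasons.

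- The gaps in $I$ are at least $\Delta$. The other suboptimal arms have gap $\frac12\ge\Delta_j$.
- The widths of order $j<k$ are at most $\sigma^2/\Delta^2\le\tau_{k-1}\le\tau_j$.
- The widths of order $j\ge k$ vanish, because the centered functions of $W$ span at most $k$ dimensions.

Hence $\mathbb P_0(\mathcal E)\ge\frac34(\frac12-\delta)\ge\frac13$.

**Lower bound for each arm.** For $i\in I$, define $\mathbb P_i$ in the same way, except that the signs in row $i$ have mean $\beta=16\Delta/\sigma^2\le\frac12$. Arm $i$ beats $i^*$ whenever $\bar\xi_i>\beta/2$. By Hoeffding's inequality, this fails with probability at most $e^{-32L'}\le\delta$. Hence $\mathbb P_i(\mathcal E)\le2\delta$.

Add the value of $W$ in each round to the transcript. Given the transcript so far, the signs not yet observed keep their independent prior laws. So the conditional laws of a round under $\mathbb P_0$ and $\mathbb P_i$ differ only when it reveals a new sign of row $i$. Each such sign contributes $-\frac12\log(1-\beta^2)\le\beta^2$ to the divergence.

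The queried set is chosen before $W$ is drawn, so a query of arm $i$ reveals a new sign with conditional probability at most $\sigma^2$. Let $N_i$ be the number of queries of arm $i$ by the aborted algorithm. The chain rule and (10) give
$$
L/8\le\beta^2\sigma^2\,\mathbb E_0N_i=\frac{256\Delta^2}{\sigma^2}\,\mathbb E_0N_i .
$$
Summing over $i\in I$ yields $B\ge m\sigma^2L/(2048\Delta^2)$, which proves (13). ∎

**Proof of Corollary 6.3.** Put
$$
m=K-1,\qquad k=\lceil m^{2/3}L^{1/3}\rceil\le m,\qquad\Delta=\frac1{16K},\qquad\sigma^2=\Delta\sqrt{k/L}\le\frac1{16}.
$$
Let $X_{i^*}=\frac12$. Let each other arm equal $\frac12-\Delta+\sigma\zeta_j$ for some $j\in[k]$, where the $\zeta_j$ are independent uniform signs and each is used at least once. Call this distribution $\nu$, and let $\tau=\sigma^2/\Delta^2$.

Bessel's inequality gives $(1-j/k)\tau\le\tau_j\le\tau$ for $j<k$, and $\tau_k=0$. Consequently
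$$
T+H_1\le k\tau+\frac m\Delta\le\frac{4m}\Delta,\qquad g(\Delta,L)\ge\frac{\sqrt{kL}}{2\Delta},
$$
where the second bound follows by treating $j\le k/2$ and $j>k/2$ separately. Thus $H(L)\ge\frac18(m/L)^{1/3}(T+H_1)L$. Now apply Theorem 6.2. Here $\ell\le8\log K$, and no member of $\mathcal C(\nu)$ has a larger value of $T+H_1$ than $\nu$. ∎
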